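# How Much Choice Data Can an Identified Context Effect Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

The context dependent random utility model (CDM) can be estimated at rate $1/m$ from $m$ choices whenever the offered choice sets identify it. The constant in this rate depends on those sets, and we determine how large it can be. With $n$ items and sets of size at most $k$, the worst identifying collection requires $k^{(1+o(1))n^2}$ choices as $k\to\infty$, and this many always suffice. The lower bound applies to every estimator, allows adaptive sampling, and holds when the model is known to have rank two. At rank one it remains $k^{\Omega(n^2)}$. We also show that omitting a fraction $\eta$ of all pairs and triples, while preserving identifiability, costs a factor $2^{\Theta(\eta n^2)}$ in the worst case, up to polynomial factors. When every pair is offered, identifiability reduces to graph connectivity and gives polynomial sample complexity for sets of size at most four, but the polynomial guarantee fails at size five. Finally, identifying only the low-rank CDM gives no uniform guarantee at any sample size.

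## 1. Introduction

Analysts of choice data rarely control which choice sets are offered, so they must ask whether the available sets determine their model. For the multinomial logit (MNL), this is so exactly when the comparison graph is connected. A connected graph has an inverse-polynomial spectral gap. An identified MNL with bounded utilities can therefore be learned from polynomially many suitably allocated choices.

Seshadri, Peysakhovich and Ugander (2019), henceforth SPU, develop a parallel theory for the CDM, in which each item shifts the utility of every other item in the set. Their Theorem 1 gives identifiability from all sets of two sizes, such as all pairs and all triples. Their Theorem 4 characterizes identifiability by the rank of an integer matrix. Their Theorem 3 bounds the squared error of maximum likelihood by a multiple of $n^2/(m\lambda_2(L))$, where $L$ is a matrix built from the choice sets.

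SPU leave open a comparable lower bound, the benefit of a rank constraint, and the relation of $L$ to a graph Laplacian. We address these questions in the worst case over collections of choice sets.

Our main result is that an identifying collection can require $k^{(1+o(1))n^2}$ choices, and that none requires more. Neither a better estimator nor a sharper analysis can lower this exponent. A rank constraint cannot lower it either: the rank-two CDM has only $4n$ parameters, yet it has the same exponent as the full model. The difficulty also affects prediction, since the two models that cannot be distinguished give noticeably different choice probabilities on a set of three items.

Three further results describe when polynomial guarantees hold. They concern nearly complete collections, collections containing every pair, and collections that identify only low-rank models.

### 1.1 Related Work

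Shah et al. (2016) relate MNL estimation to the Laplacian of the comparison graph, and SPU adapt their argument. Seshadri, Ragain and Ugander (2020) add tail bounds and prove polynomial guarantees for the choice sets induced by random rankings. They note that $L$ is not a graph Laplacian in general.

For the closely related Halo MNL, Maragheh et al. (2018) give sufficient conditions for identifiability. Ko and Li (2023) give sample lower bounds of order $n^2$ at full rank and $rn$ at rank $r$, together with a low-rank guarantee for well-spread random sets. Those lower bounds reflect the number of parameters. We know of no earlier superpolynomial lower bound for an identified CDM with bounded parameters.

Our main construction uses the ill-conditioned $0/1$ matrices of Alon and Vũ (1997), who build on Håstad (1994). Such a matrix cannot simply be used as a design matrix, because a choice set imposes an equation for each of its members. The new work is to embed these matrices so that almost all $n^2$ parameters contribute while the rank stays bounded.

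Our small-set constructions pack quadratically many doubling steps onto $n$ items. This idea is familiar from simplicial complexes with large torsion (Newman, 2019). Higher-order Laplacians are likewise known to have exponentially small gaps (Black et al., 2023) and to encode general linear systems (Ding et al., 2022). Our last result uses the known fact that low-rank matrices with missing entries need not form a closed set (see Gillis and Glineur, 2011).

## 2. Modeling Choice Designs

Let $\mathcal X$ be a set of $n$ items and let $d=n(n-1)$. For $u=(u_{xz})_{x\ne z}\in\mathbb R^d$, define the *score* of $x$ in a set $C$, and the CDM choice probability, by

$$s^u_x(C)=\sum_{z\in C\setminus x}u_{xz},\qquad P_u(x\mid C)=\frac{\exp s^u_x(C)}{\sum_{y\in C}\exp s^u_y(C)}.$$

We call $(u_{xz})_{z\neq x}$ the *row* of $x$. The vector $u$ has *rank at most $r$* if it is the off-diagonal part of a matrix of rank at most $r$. Adding a constant to all entries changes no probability. We use SPU's parameter space with radius one,

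$$\mathcal U=\{u:\|u\|_\infty\le 1,\ \mathbf 1^Tu=0\}.$$

Let $\mathcal U_r$ consist of the members of $\mathcal U$ that have rank at most $r$ after a constant is added. Thus $\mathcal U_n=\mathcal U$.

A *design* $\mathcal C$ is a collection of sets of size at least two. A set is *balanced* for $u$ if all its members have the same score. Two CDMs agree on a set exactly when it is balanced for their difference. We therefore call a design *identifying* if only constant vectors are balanced on all its sets. This is equivalent to SPU's rank test. Define

$$Q(u)=\sum_{C\in\mathcal C}\sum_{x\in C}\big(s_x^u(C)-\bar s^u(C)\big)^2,\qquad \lambda(\mathcal C)=\min_{u\perp\mathbf 1,\ \|u\|_2=1}Q(u),$$

where $\bar s^u(C)$ is the mean score in $C$. If all sets are offered equally often, then $\lambda_2(L)=\lambda(\mathcal C)/|\mathcal C|$.

The *sample complexity* $m_r(\mathcal C)$ is the least $m$ for which some procedure observes $m$ choices from sets in $\mathcal C$ and returns $\hat u$ with

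$$\mathbb E\|\hat u-u\|_2^2\le 1/100\quad\text{for every }u\in\mathcal U_r.$$

The procedure may be randomized and may select each set after seeing the earlier choices. Our lower bounds are thus not caused by an uneven allocation of observations.

Let $m^*(n,k,r)$ be the maximum of $m_r(\mathcal C)$ over identifying designs with sets of size at most $k$. Implied constants are absolute, and $n$ is assumed sufficiently large wherever asymptotic notation appears.

## 3. Identifiability and Sample Complexity of the CDM

### 3.1 The Worst Identifying Design

**Theorem 1.** *For $5\le k\le n$ and $1\le r\le n$,*

$$k^{\Omega(n^2)}\le m^*(n,k,r)\le (2k)^{n^2}2^{O(n)}.$$

*If $r\ge2$, then*

$$m^*(n,k,r)=k^{(1+o(1))n^2}$$

*as $k\to\infty$, uniformly in $n\ge k$ and $r$.*

We prove this in Appendix B. It follows that any risk bound of the form $cd/m$ that holds for all identifying designs must have $c\ge k^{(1-o(1))n^2}$. Maximum likelihood attains this exponent.

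The proof constructs a vector $w$ with enormous entries that is balanced on every set of the design except one, where its scores differ by $1$. That set completes the identification. After $w$ is scaled into $\mathcal U$, however, it carries almost no information. The resulting two models are statistically indistinguishable, although on some unoffered triple their log-odds differ by $1/2$.

### 3.2 Nearly Complete Designs

The next result measures how far the completeness assumption in SPU's Theorem 1 can be relaxed.

**Theorem 2.** *Consider identifying designs of pairs and triples that omit at most a fraction $\eta\le1$ of the pairs and at most a fraction $\eta$ of the triples. Every such design has*

$$m_n(\mathcal C)\le n^{O(1)}2^{O(\eta n^2)}.$$

*If $\eta n^2$ exceeds an absolute constant, some such design has $m_n(\mathcal C)\ge 2^{\Omega(\eta n^2)}$.*

The proof is in Appendix C.2. Identifiability guarantees polynomial sample complexity in this class exactly when $\eta=O(\log n/n^2)$. Taking $\eta=1$ shows that pairs and triples alone can require $2^{\Omega(n^2)}$ choices.

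Five items illustrate the mechanism. Set

$$w_{ab}=w_{ba}=w_{ac}=w_{ca}=w_{xa}=w_{yb}=w_{yc}=1,\qquad w_{bc}=w_{cb}=2, \tag{1}$$

with all other entries zero. The triples $xab$, $xac$, $yab$, $yac$ and $ybc$ are balanced. They tie an effect of size $1$ on $\{a,b\}$ to an effect of size $2$ on $\{b,c\}$. This doubling uses only ten pairs, so it can be repeated $\Omega(n^2)$ times.

### 3.3 When the Design Matrix Is a Graph Laplacian

Let $\Gamma(\mathcal C)$ be the graph whose vertices are the unordered pairs of items, with distinct pairs $e,f$ adjacent when $e\cup f\in\mathcal C$. For symmetric $u$, write $u_e$ for its value on the pair $e$.

**Theorem 3.** *Suppose $\mathcal C$ contains every pair and has no set larger than four. For symmetric $u$,*

$$Q(u)=\sum_{\{e,f\}\in E(\Gamma)}\gamma_{ef}(u_e-u_f)^2,$$

*where $\gamma_{ef}=1/3$ if $e$ and $f$ intersect and $\gamma_{ef}=1$ otherwise. The design is identifying if and only if $\Gamma$ is connected, and in that case $m_n(\mathcal C)\le n^{O(1)}$.*

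*In contrast, some identifying design containing every pair, with no set larger than five, has $m_n(\mathcal C)\ge2^{\Omega(n^2)}$.*

The proof is in Appendix C.3.

### 3.4 Designs That Identify Only Low-rank CDMs

SPU observe that their sufficient condition may be stronger than a low-rank model needs. It is natural to ask whether a risk bound holds as soon as the design distinguishes all models of rank at most $r$. No such bound exists.

**Theorem 4.** *For every $r\ge1$ and $n\ge3r+5$, there is a design with sets of size at most four such that:*

1. *any two vectors of rank at most $r$ with the same choice probabilities on $\mathcal C$ differ by a constant;*
2. *$m_r(\mathcal C)=\infty$.*

The proof is in Appendix C.4. As in SPU, the norm bound is on the context effects $u_{xz}$, and not on the factors that produce them.

## 4. Conclusion

For the CDM, passing the rank test guarantees a sample complexity of $k^{(1+o(1))n^2}$, and in general no better. Polynomial guarantees require more information about the design, such as its spectral gap or the structure in Theorem 3.

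These are worst-case statements. They leave room for rank-dependent gains on well-conditioned designs. We have not determined the constant in the exponent at rank one, or the worst case at bounded rank when $k\in\{3,4\}$.

## Appendix A. Preliminary Facts

We first reduce both directions of the problem to linear algebra.

### A.1 Upper Bounds

**Fact 1.** *If an integer matrix $H$ has $D$ rows, linearly independent and each of squared norm at most $a$, then $\lambda_{\min}(HH^T)\ge a^{-(D-1)}/3$.*

*Proof.* The case $D=1$ is immediate. In general, $HH^T$ has determinant at least $1$ and trace at most $aD$. By the AM–GM inequality, its largest $D-1$ eigenvalues have product at most $(aD/(D-1))^{D-1}\le3a^{D-1}$. ∎

**Lemma 1.** *An identifying design with sets of size at most $k$ satisfies*

$$\lambda(\mathcal C)\ge(2k)^{-d},\qquad m_r(\mathcal C)\le|\mathcal C|\left\lceil\frac{400\,d\,k^2\exp(4k)}{\lambda(\mathcal C)}\right\rceil.$$

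*Proof.* The linear forms $s^u_x(C)-s^u_y(C)$ span $\mathbf 1^\perp$. Their coefficient vectors are integral and have squared norm at most $2k$. Let $H$ consist of $d-1$ independent ones. The squared score differences within $C$ sum to $|C|$ times the contribution of $C$ to $Q$, so $\|Hu\|_2^2\le kQ(u)$. Fact 1 gives $\lambda\ge(2k)^{-(d-2)}/(3k)\ge(2k)^{-d}$.

The second bound follows SPU's convexity argument. Offer each set $\nu$ times. Let $\ell$ be the negative log-likelihood and let $\hat u$ minimize it over $\mathcal U$. Throughout $\mathcal U$, every choice probability is at least $\beta=\exp(-2k)/k$.

The Hessian of $\ell$ in a direction $\Delta$ is $\nu$ times the sum, over $C$, of the variance of $s_x^\Delta(C)$ under the choice distribution. It therefore lies between $\beta\nu Q(\Delta)$ and $\nu Q(\Delta)$. For the true parameter $u$ and $\Delta=\hat u-u$, we obtain

$$\tfrac12\beta\nu Q(\Delta)\le-\nabla\ell(u)^T\Delta\le\big(\nabla\ell(u)^TQ^\dagger\nabla\ell(u)\big)^{1/2}Q(\Delta)^{1/2},$$

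where $Q^\dagger$ is the pseudoinverse of the matrix of $Q$. The gradient has mean zero and covariance equal to the Hessian, so $\mathbb E[\nabla\ell^TQ^\dagger\nabla\ell]\le\nu d$. Hence $\mathbb E\|\Delta\|_2^2\le4d/(\beta^2\nu\lambda)$. Choose $\nu$ to make this at most $1/100$. ∎

### A.2 Lower Bounds

**Lemma 2.** *Let $w=w'-w''$, where $w'$ and $w''$ have rank at most $r$ and entries bounded by $W>0$ in absolute value. Suppose $w$ has a zero entry and an entry of absolute value $W$. If the scores of $w$ differ by at most $1$ within each set of $\mathcal C$, then $m_r(\mathcal C)\ge16W^2$.*

*Proof.* We use Le Cam's two-point method. Center $w'/(2W)$ and $w''/(2W)$ to obtain $u',u''\in\mathcal U_r$. Two coordinates of $u'-u''$ differ by $1/2$, so $\|u'-u''\|_2^2\ge1/8$.

Fix $C\in\mathcal C$, draw $x$ from $P_{u'}(\cdot\mid C)$, and put $Y=s_x^{u''}(C)-s_x^{u'}(C)$. The range of $Y$ has length at most $1/(2W)$. Hoeffding's lemma gives

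$$\mathrm{KL}\big(P_{u'}(\cdot\mid C)\,\|\,P_{u''}(\cdot\mid C)\big)=\log\mathbb E\exp(Y)-\mathbb EY\le\frac1{32W^2}.$$

Suppose $m\le16W^2$. By the chain rule, the two laws of any adaptive transcript have divergence at most $1/2$. By Pinsker's inequality, their pointwise minimum has mass at least $1/2$. Every $\hat u$ satisfies $\|\hat u-u'\|_2^2+\|\hat u-u''\|_2^2\ge1/16$. One of the two risks is therefore at least $1/64$, which exceeds $1/100$. ∎

### A.3 Building a Design from a Vector

Given $w$, call a pair $\{x,z\}$ *silent* if $w_{xz}=w_{zx}=0$. Call an item *null* if every pair containing it is silent. Our vectors have two designated null items $o,o'$, and any unused items are also null.

We designate one triple, the *trigger*, on which the scores of $w$ differ by at most $1$. Let $\mathcal C_k(w)$ consist of the trigger and all sets of size between $2$ and $k$ that are balanced for $w$. This design satisfies the score condition of Lemma 2. Moreover, if $|w_{xz}|=W$, the two models in that lemma differ by $1/2$ in the log-odds of $x$ against $o$ on $\{x,z,o\}$.

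**Fact 2.** *If $u$ is balanced on $\mathcal C_k(w)$, with $k\ge3$, then after subtracting a constant it vanishes on every silent pair. All its scores are then zero in every set of the design that contains $o$.*

*Proof.* Subtract $u_{oo'}$. For $x\notin\{o,o'\}$, the design contains $\{x,o,o'\}$ and its three pairs. The pairs make $u$ symmetric on this triple, and the triple then makes all six entries equal, hence zero. For any remaining silent pair $\{x,z\}$, the design contains $\{x,z,o\}$, whose scores are $u_{xz}$, $u_{zx}$ and $0$. Finally, the score of $o$ is zero in every set. ∎

To prove that $\mathcal C_k(w)$ is identifying, we will take $u$ normalized in this way and show that $u=0$.

## Appendix B. Proof of Theorem 1

The upper bound follows from Lemma 1 and $|\mathcal C|\le2^n$. Since $m_r$ is nondecreasing in $r$, it remains to prove the lower bounds at ranks one and two.

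### B.1 Amplifiers

An *amplifier* consists of a finite set $Z$, a vector $v\in\mathbb R^Z$, and a family of subsets, called edges, that cover $Z$. We require that the solutions of

$$\sum_{z\in S}\xi_z=0\quad\text{for every edge }S$$

be exactly the multiples of $v$. Two elements are distinguished, with $v_{\rm in}=1$ and $v_{\rm out}=\rho$. The *width* of the amplifier is its largest edge size.

We use the following theorem of Alon and Vũ (1997). *The largest absolute value of an entry in the inverse of an invertible $b\times b$ matrix with entries in $\{0,1\}$ is $b^{(1/2+o(1))b}$.*

**Lemma 3.** *Let $K\ge3$, $N\ge4$ and $\kappa=\min(K,N)$. There is an amplifier with at most $N$ elements, width at most $K$, $|\rho|\ge2$, and $\log|\rho|=\Omega(N\log\kappa)$. As $\kappa\to\infty$, one can take $\log|\rho|\ge(1/2-o(1))N\log\kappa$.*

*Proof.* Amplifiers can be joined in series by identifying the output of one with the input of the next. This preserves the width bound and multiplies the values of $\rho$.

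The edges $\{0,1\},\{0,2\},\{1,2,3\}$ and the vector $(1,-1,-1,2)$ form an amplifier with $\rho=2$. Joining $\lfloor(N-1)/3\rfloor$ copies settles the case of bounded $\kappa$.

For large $\kappa$, let $b=\lfloor\kappa/\log\kappa\rfloor$. Take a $0/1$ matrix $A$ with $|(A^{-1})_{ij}|=b^{(1/2+o(1))b}$. On $\{0,1,\dots,b\}$, use the supports of the rows of $A$ as edges, adding the element $0$ to edge $j$. The solutions are

$$(\xi_1,\dots,\xi_b)^T=-\xi_0A^{-1}e_j.$$

Take $0$ as the input and $i$ as the output. Join $q=\lfloor(N-1)/b\rfloor$ copies. The claim follows from $qb=(1-o(1))N$ and $\log b=(1-o(1))\log\kappa$. ∎

### B.2 Rank One

Take an amplifier $Z$ from Lemma 3 with at most $\lfloor n/2\rfloor-3$ elements and width at most $k-2$. Add items $p,o,o'$, and items $y_\ell,a_\ell,b_\ell$ for $1\le\ell\le M=\lfloor n/6\rfloor$. Put $R=1+\rho$ and define $w$ as follows, with all unspecified entries zero.

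- Row $y_\ell$ is $R^{\ell-1}$ times the vector equal to $v$ on $Z$, to $-1$ on every $a_j$, and to $-\rho$ on every $b_j$.
- Rows $a_\ell$ and $b_\ell$ are $R^\ell$ times the vector equal to $1$ on $p$ and to $-1$ on every $y_j$.

The trigger is $\{y_1,\mathrm{in},o\}$, with scores $1,0,0$.

For all $\ell,j$ and every edge $S$, the scores of $w$ are zero on

$$S\cup\{y_\ell,o\},\qquad\{y_\ell,a_j,\mathrm{in},p,o\},\qquad\{y_\ell,b_j,\mathrm{out},p,o\}.$$

These sets therefore belong to $\mathcal C_k(w)$. Let $u$ be as in Fact 2. The first family gives $u_{zy_\ell}=0$ for $z\in Z$, and makes row $y_\ell$ proportional to $v$ on $Z$. The second gives

$$u_{y_\ell a_j}=-u_{y_\ell,\mathrm{in}},\qquad u_{a_jy_\ell}=-u_{a_jp},\qquad u_{pa_j}=0.$$

The third gives the same relations with $b_j$ and $\mathrm{out}$. Thus each row of $u$ is a multiple of the corresponding row of $w$.

The design also contains $\{y_\ell,a_\ell,b_\ell\}$ and, for $\ell<M$, the pair $\{a_\ell,y_{\ell+1}\}$. On both, all scores of $w$ equal $-R^\ell\ne0$. The trigger makes row $y_1$ of $u$ zero. If row $y_\ell$ is zero, the triple makes rows $a_\ell$ and $b_\ell$ zero, and the pair then makes row $y_{\ell+1}$ zero. Hence $u=0$, and the design is identifying.

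Let $w'$ consist of the rows $y_\ell$, and let $-w''$ consist of the remaining rows. Each has rank one. Lemma 2 applies with

$$W=\|w\|_\infty\ge|R|^M\ge(|\rho|/2)^M=k^{\Omega(n^2)}.$$

### B.3 Rank Two and the Sharp Exponent

The preceding construction uses only a constant fraction of the parameters for amplification. To use almost all of them, we give nonzero rows to the amplifier elements themselves.

**The items.** Fix $g\ge2$ and let $k$ be large in terms of $g$. Put

$$N=\left\lfloor\frac{n-g-7}{g+1}\right\rfloor,\qquad K=\left\lfloor\frac{k-1}2\right\rfloor.$$

Take an amplifier from Lemma 3 with at most $N-2$ elements and width at most $K$. Pad it to exactly $N$ elements, giving each new element $z$ the value $v_z=-1$ and an edge $\{\mathrm{in},z\}$. There are at least two padding elements. Since $k\le n$,

$$\log|\rho|\ge(1/2-o(1))N\log k. \tag{2}$$

Use disjoint copies $Z_0,\dots,Z_{g-1},Z_*$ of this amplifier. Add items $p_0,\dots,p_g$, four *hubs* $h_0,h_0',h_1,h_1'$, and the null items $o,o'$. This uses at most $n$ items.

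Call the elements of $Z_0,\dots,Z_{g-1}$ other than inputs and outputs *active*. List them as $x_1,\dots,x_M$, one copy after another, beginning and ending each copy with a padding element. Step $\ell$ goes from $x_\ell$ to $x_{\ell+1}$. It is an *inner* step if both lie in the same copy, and a *boundary* step otherwise. There are $g(N-3)$ inner steps.

**The vector.** Put $R=1+\rho^g$ and $t_1=1$. Set $t_{\ell+1}=-Rt_\ell$ at inner steps and $t_{\ell+1}=-t_\ell$ at boundary steps. For an active item $x_\ell\in Z_i$, define

$$w_{x_\ell z}=t_\ell\cdot\begin{cases}(\rho^j-\rho^i)v_z,&z\in Z_j,\ 0\le j<g,\\ \rho^iv_z,&z\in Z_*,\\ -\rho^j,&z=p_j,\\ 1,&z\in\{h_0,h_1\},\\ \rho^g,&z\in\{h_0',h_1'\}.\end{cases} \tag{3}$$

For each inner step $\ell$, of parity $\sigma\in\{0,1\}$, set

$$w_{h_\sigma x_\ell}=w_{h'_\sigma x_\ell}=Rt_\ell,\qquad w_{h_\sigma x_{\ell+1}}=w_{h'_\sigma x_{\ell+1}}=-Rt_\ell. \tag{4}$$

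Distinct steps of the same parity share no item, so these assignments do not conflict. All other entries are zero. In particular, pairs within one copy are silent, and so are pairs of inactive items.

The trigger is $\{x_1,p_0,o\}$, with scores $-1,0,0$.

**The balanced sets.** For each parity $\sigma$, partition the active items into *$\sigma$-blocks*: the pairs forming inner steps of that parity, and the remaining singletons. The following sets have size at most $k$ and are balanced for $w$.

(a) $S\cup T\cup\{o\}$, where $S$ and $T$ are edges of two different copies among $Z_0,\dots,Z_{g-1}$. An active row vanishes on its own copy and is proportional to $v$ on the other, so all scores are zero.

(b) $\{x,o\}\cup T$, where $x$ is active and $T$ is an edge of $Z_*$ or one of

$$\{\mathrm{in}_j,\mathrm{in}_*,p_j\},\qquad\{\mathrm{out}_j,\mathrm{out}_*,p_{j+1}\}\qquad(0\le j<g).$$

All scores are zero. For the displayed sets this follows from $(\rho^j-\rho^i)+\rho^i-\rho^j=0$.

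(c) $D\cup\{h_\sigma,p_0,o\}$ and $D\cup\{h'_\sigma,p_g,o\}$, where $D$ is a $\sigma$-block. All scores are zero by (3) and (4).

(d) $\{x_\ell,h_\sigma,h'_\sigma\}$ and $\{x_{\ell+1},h_\sigma\}$, for an inner step $\ell$ of parity $\sigma$. The common scores are $Rt_\ell$ and $-Rt_\ell$, respectively.

(e) $\{x_\ell,x_{\ell+1}\}$, for a boundary step from $Z_i$ to $Z_{i+1}$. Both items are padding elements, so both scores equal $-t_\ell(\rho^{i+1}-\rho^i)\ne0$.

**Identifiability.** Let $u$ be as in Fact 2. Every inactive item that is neither a hub nor null lies in some set $T$ of (b). Its score there is its entry toward $x$. Hence its whole row is zero.

Next fix an active $x\in Z_i$. By (a) and (b), its row equals $\alpha_jv$ on $Z_j$ and $\alpha_*v$ on $Z_*$ for some scalars, with $\alpha_i=0$. By (b), for $0\le j<g$,

$$u_{xp_j}=-(\alpha_j+\alpha_*),\qquad u_{xp_{j+1}}=-\rho(\alpha_j+\alpha_*).$$

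With $\tau=-u_{xp_0}$, these equations give $u_{xp_j}=-\tau\rho^j$ for all $j$. Taking $j=i$ gives $\alpha_*=\tau\rho^i$, and then $\alpha_j=\tau(\rho^j-\rho^i)$. By (c), $u_{xh_\sigma}=\tau$ and $u_{xh'_\sigma}=\tau\rho^g$. Each active row of $u$ is therefore a multiple of the corresponding row of $w$. The sets in (c) also give

$$\sum_{x\in D}u_{h_\sigma x}=\sum_{x\in D}u_{h'_\sigma x}=0\quad\text{for every $\sigma$-block }D. \tag{5}$$

The trigger makes row $x_1$ zero. Suppose row $x_\ell$ is zero.

- At an inner step, the triple in (d) gives $u_{h_\sigma x_\ell}=u_{h'_\sigma x_\ell}=0$. Equation (5) gives the same for $x_{\ell+1}$. The pair in (d) then gives $u_{x_{\ell+1}h_\sigma}=0$.
- At a boundary step, (e) gives $u_{x_{\ell+1}x_\ell}=0$.

In both cases row $x_{\ell+1}$ vanishes at a coordinate where $w$ does not, so the whole row is zero. By induction, all active rows vanish, as do the hub entries on two-item blocks. Equation (5) covers singleton blocks. Hence $u=0$.

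**Rank and size.** Let $w'$ consist of the active rows. By (3), each has the form $t_\ell(\phi+\rho^i\psi)$ for two fixed vectors $\phi,\psi$, so $w'$ has rank at most two. Let $-w''$ consist of the hub rows. Rows $h_\sigma$ and $h'_\sigma$ are equal, so $w''$ also has rank at most two.

Lemma 2 applies with $W=\|w\|_\infty\ge|t_M|=|R|^{g(N-3)}$. From $|R|\ge|\rho|^g/2$ and (2),

$$\log m^*(n,k,2)\ge2\log W\ge(1-o(1))\left(\frac g{g+1}\right)^2n^2\log k.$$

For fixed $g$, the error term tends to zero as $k\to\infty$, uniformly in $n\ge k$. Since $g$ is arbitrary, Theorem 1 follows. ∎

## Appendix C. Proofs for Small Choice Sets

### C.1 Repeated Doubling

**Lemma 4.** *For sufficiently large $N\le n-2$, there is a vector $w$ with at most $N$ non-null items and $\|w\|_\infty\ge2^{\Omega(N^2)}$, together with a trigger, such that $\mathcal C_3(w)$ is identifying. The same holds for a symmetric $w$ with $\mathcal C_5(w)$ in place of $\mathcal C_3(w)$.*

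*Proof.* We give two patterns. Each has an input pair with both entries $1$ and an output pair with both entries $2$. For each, we check that a vector $u$ as in Fact 2 that vanishes on the input pair vanishes on the whole pattern.

The first pattern is (1), with input $(a,b)$ and output $(b,c)$. If $u$ vanishes on two pairs of a balanced triple, their common item has score zero, so $u$ vanishes on the third pair. The pairs $xb,xc,ya,xy$ are silent. Applying this rule to $xab,xac,yab,yac,ybc$ in order proves the claim.

The second pattern is symmetric, on items $a,b,x,x',z_1,z_2,z_3$. Its nonzero values are

$$w_{ab}=1,\qquad(w_{xz_i})_{i=1}^3=(1,1,-2),\qquad(w_{x'z_i})_{i=1}^3=(-1,-1,2).$$

Its input is $(a,b)$ and its output is $(x',z_3)$. All pairs are balanced, so $u$ is symmetric. The balanced sets $\{a,b,x,z_1\}$ and $\{a,b,x,z_2\}$ give $u_{xz_1}=u_{xz_2}=0$. The set $\{x,x',z_1,z_2,z_3\}$ is also balanced; let $\tau$ be its common score under $u$. Summing scores over $\{x,x'\}$ and over $\{z_1,z_2,z_3\}$ gives $2\tau=3\tau$, so $\tau=0$. The score of $x$ now gives $u_{xz_3}=0$, and the scores of the $z_i$ give $u_{x'z_i}=0$.

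Now fix one pattern, with $q\in\{5,7\}$ items. We place $J=\lfloor N^2/(8q^3)\rfloor$ copies on $N$ items. The ordered output pair of each copy is the input pair of the next, and no other pair may be reused.

Place the copies in order. Call an item *busy* if it already lies in at least $N/(4q^2)$ copies. Choose the new items of a copy one at a time. Avoid busy items, items already in this copy, and items that share an earlier copy with one of them.

There are at most $N/2$ busy items. Once selected, an item is carried through at most three consecutive copies, so no item lies in more than $N/(4q^2)+3$ copies. The other exclusions therefore remove at most $N/4+3q^2+q$ items. For large $N$, a valid choice always remains.

Define $w$ on copy $j$ to be $2^{j-1}$ times the pattern, and zero elsewhere. The definitions agree on shared pairs, and $\|w\|_\infty=2^J$. The trigger is the first input pair together with $o$. It forces $u$ to vanish on that pair, and hence on every copy in turn. All remaining pairs are silent, so $u=0$. ∎

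### C.2 Proof of Theorem 2

**Lower bound.** Use $\mathcal C_3(w)$ from Lemma 4 with $N=\lfloor\sqrt\eta\,n/2\rfloor$. Every omitted set contains at least two non-null items. The omitted fractions of pairs and triples are thus at most $(N/n)^2$ and $3(N/n)^2$, both at most $\eta$. Lemma 2, with $w'=w$ and $w''=0$, gives $m_n\ge2^{\Omega(\eta n^2)}$.

**Upper bound.** Lemma 1 suffices if $\eta\ge1/8$, so assume $\eta<1/8$. Fix $u\perp\mathbf 1$ and put $\delta=\sqrt{2Q(u)}$. Scores within any set of the design differ by at most $\delta$.

Call a triple *full* if it and its three pairs belong to the design. At most a fraction $4\eta$ of triples are not full. On a full triple $\{x,y,z\}$, we have $|u_{xy}-u_{yx}|\le\delta$ and $|u_{xz}-u_{yz}|\le2\delta$, under every labeling. Its six entries are therefore within $O(\delta)$ of one another.

Choose pairs $e,f$ independently and uniformly. Then choose uniformly two triples $T\supset e$ and $T'\supset f$, possibly equal, that share a pair. By symmetry, each triple is uniformly distributed. Both are full with probability at least $1-8\eta$. It follows that for some $e=\{a,b\}$, all coordinates of $u$ outside a set $F$ of size $D\le8\eta d<d$ are within $O(\delta)$ of $u_{ab}$.

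Let $\tilde u=u-u_{ab}\mathbf 1$, and let $\tilde u_F$ be its part supported on $F$. The score differences of $\tilde u_F$ on the design are $O(\delta)$. No nonzero constant vector is supported on $F$, so identifiability implies that the score-difference forms restricted to $F$ have rank $D$. If $D>0$, applying Fact 1 to $D$ independent ones gives $\|\tilde u_F\|_2^2\le O(D4^D\delta^2)$. In all cases,

$$\|u\|_2^2\le\|\tilde u\|_2^2\le O(d\,4^{8\eta d})\,Q(u).$$

This bounds $1/\lambda(\mathcal C)$, and Lemma 1 completes the proof. ∎

### C.3 Proof of Theorem 3

Let $u$ be symmetric. Pairs contribute nothing to $Q$. In a triple, each score is the sum of the three pair values minus the value of the opposite pair. The triple therefore contributes one third of the sum of squared differences between its pair values.

In a set $\{1,2,3,4\}$, the centered sum of squares is the sum of $\frac14(s_1+s_2-s_3-s_4)^2$ and the two analogous terms. Since

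$$s_1+s_2-s_3-s_4=2(u_{12}-u_{34}),$$

the set contributes $(u_e-u_f)^2$ for each of its three splits into disjoint pairs $e,f$. This proves the formula.

Because every pair is offered, every balanced vector is symmetric. The balanced vectors are thus exactly the symmetric vectors that are constant on each component of $\Gamma$. This proves the connectivity criterion.

Suppose $\Gamma$ is connected. Take any $u\perp\mathbf 1$ and put $\delta=\sqrt{2Q(u)}$. Symmetrizing $u$ changes each entry by at most $\delta/2$, so score differences remain $O(\delta)$. By the identities above, values on adjacent pairs differ by $O(\delta)$. As $\Gamma$ has fewer than $n^2$ vertices, all entries of $u$ are within $O(n^2\delta)$ of one another. Hence $\|u\|_2^2\le O(n^6)Q(u)$, and Lemma 1 gives a polynomial bound.

For sets of size five, take the symmetric vector of Lemma 4 with $N=n-2$. Its design contains every pair, and Lemma 2 gives $m_n\ge2^{\Omega(n^2)}$. ∎

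### C.4 Proof of Theorem 4

Let $A$ be the adjacency matrix of $r+1$ disjoint paths $a_i-h_i-b_i$. The remaining items are isolated and include $o,o'$. Let $\mathcal C$ consist of all sets of size two, three or four that are balanced for $A$. It contains every pair.

Two edges from different paths have a balanced union, so all edges of the paths lie in one component of $\Gamma(\mathcal C)$. Every non-edge other than $\{o,o'\}$ is adjacent in $\Gamma$ to $\{o,o'\}$. By the description of balanced vectors in Appendix C.3, every balanced vector has the form $\alpha A+\beta\mathbf 1$.

Suppose two matrices of rank at most $r$ give the same probabilities on $\mathcal C$. Their difference has rank at most $2r$ and equals

$$\alpha A+\Lambda+\beta\mathbf 1\mathbf 1^T$$

for some diagonal matrix $\Lambda$. In each path block of $\alpha A+\Lambda$, rows $a_i,h_i$ and columns $h_i,b_i$ form a minor equal to $\alpha^2$. If $\alpha\ne0$, the difference therefore has rank at least $2(r+1)-1>2r$. Thus $\alpha=0$, which proves the first claim.

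For the second, fix $W\ge1$. Let $y_i$ equal $(1,W,1)$ on $(a_i,h_i,b_i)$ and zero elsewhere. Let $w'$ and $w''$ be the off-diagonal parts of

$$\sum_{i=1}^r y_iy_i^T\qquad\text{and}\qquad-y_{r+1}y_{r+1}^T.$$

Both have rank at most $r$ and entries bounded by $W$. Their difference is $WA+E$, where $E$ is the adjacency matrix of the matching formed by the pairs $\{a_i,b_i\}$. On every set of $\mathcal C$, the vector $A$ is balanced and the scores of $E$ lie in $\{0,1\}$. Lemma 2 gives $m_r(\mathcal C)\ge16W^2$. Since $W$ is arbitrary, $m_r(\mathcal C)=\infty$. ∎
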